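# A formulation for the asymmetric Hamiltonian p-median problem with constant integrality gap under the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymmetric Hamiltonian p-median problem asks for a cheapest partition of the nodes of a complete directed graph into exactly p circuits, with two-node circuits allowed. We show that the strongest formulation of Bektaş, Gouveia and Santos can give a linear programming (LP) bound of zero when the optimum is positive, even under the triangle inequality. We then add two families of inequalities to it: blossom inequalities on the arcs that leave the acting depots, and new capped circuit inequalities. For every p and all nonnegative costs satisfying the triangle inequality, the optimum is at most 30 times the resulting LP bound. A polynomial-time cutting-plane algorithm finds enough capped circuit inequalities to attain this ratio, together with a solution that certifies it. The proof uses a theorem of Christalla and Traub on routing from given depots. Under the same assumptions, the blossom inequalities alone give a worst-case gap of Θ(p), and a gap of at most 3 for symmetric costs.

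**Keywords:** Combinatorial optimization; Hamiltonian p-median; integrality gap; valid inequalities; approximation algorithm.

## 1 Introduction

In the asymmetric *Hamiltonian p-median problem* (HpMP), the nodes of a directed graph must be covered by exactly $p$ disjoint circuits of least total cost. The case $p=1$ is the asymmetric traveling salesman problem (ATSP).

The problem goes back to Branco & Coelho (1990), who gave a set partitioning formulation. Glaab & Pott (2000) studied the polytope of the directed version. Much of the later work concerns symmetric costs and excludes two-node circuits (Gollowitzer et al. 2014, Erdoğan et al. 2016, Marzouk et al. 2016, Barbato et al. 2023, Barbato & Gouveia 2024). For the original directed problem, Bektaş et al. (2019) introduced the PQR formulation, which is based on acting depots. Their main theoretical result is that an extension of it, called PQRz⁺-v, has an LP relaxation that implies those of both PQR and the node-depot assignment model x-v. This orders the LP bounds but does not say how far they can be from the optimum.

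Guarantees relative to the optimum are known in related settings, all under the triangle inequality. Pereira & Soares (2022) give a 3-approximation for the symmetric HpMP without two-node circuits, for a restricted range of $p$. For the ATSP, Svensson et al. (2020) proved a constant integrality gap, and the bound is now below 15 (Vygen 2026; see also Hajiaghayi & Yun 2026). When the depots are given and need not all be used, Friggstad (2013) obtained a logarithmic ratio and Christalla & Traub (2026) a ratio of 15. In the HpMP the depots have to be chosen, and the number of circuits has to be met exactly. We know of no earlier constant-factor approximation, and no formulation with a constant gap, for the asymmetric HpMP when $p$ is part of the input.

This paper provides both, for nonnegative costs satisfying the triangle inequality. As in Gollowitzer et al. (2014) and Bektaş et al. (2019), we separate the $(\geq p)$ constraints, which force at least $p$ circuits, from the $(\leq p)$ constraints, which force at most $p$. We add one family of inequalities on each side, with the following effect.

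| Formulation | Worst-case ratio of optimum to LP bound |
|---|---|
| PQRz⁺-v | infinite for every $p\ge3$ |
| with blossom inequalities | between $(p+1)/2$ and $15p+17$ |
| with blossom and capped circuit inequalities | at most $30$ for every $p$ |

Some assumption on the costs is needed. Without one, a bound that is computable in polynomial time and has a finite ratio would decide whether a digraph is Hamiltonian.

Section 2 recalls the PQRz⁺-v formulation. Section 3 presents the new formulation and the main theorem, which is proved in Section 4. Section 5 compares the formulations, and Section 6 concludes.

## 2 Notation and the PQRz⁺-v formulation

Let $G=(V,A)$ be the complete digraph without loops on $V=\{1,\dots,n\}$, and let $1\le p\le n/2$. A *circuit* $C$ is an elementary directed cycle with $|C|\ge2$ nodes. A *cover* is a set of disjoint circuits that contains every node. A *solution* is a cover with exactly $p$ circuits, and OPT is the least cost of a solution.

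A *metric* is a vector $\ell\in\mathbb R^A_{\ge0}$ with $\ell_{ij}\le\ell_{ih}+\ell_{hj}$ for all distinct $i,h,j$. It may be asymmetric and may have zero entries. Throughout, the cost vector $c$ is a metric with integer entries; rational costs can be scaled.

For an arc vector $u$ and node sets $S,T$, let $u(S,T)$ be the sum of $u_{ij}$ over the arcs with $i\in S$ and $j\in T$. For a circuit or multiset of arcs $F$, let $u(F)$ be the sum over its arcs. For a node vector $y$, let $y(S)=\sum_{i\in S}y_i$. The indicator vector $\chi^S$ of the arcs entering $S$ is a metric. When $x$ is understood, we write
$$d(S)=\chi^S\cdot x=x(V\setminus S,S).$$

A multiset $F$ of arcs is *balanced* if each node has equal indegree and outdegree. Its *components* are those of $(V,F)$, including isolated nodes. If there is no isolated node, shortcutting an Euler tour of each component gives a cover with one circuit per component and cost at most $c(F)$.

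The PQRz⁺-v formulation selects one acting depot in each circuit. Its binary variables have the following meanings:

- $x_{ij}$ indicates a used arc, and $y_i$ a depot.
- $p_{ij}$, $q_{ij}$ and $r_{ij}$ indicate a used arc that leaves a depot, enters a depot, or does neither.
- $z^k_{ij}$ and $v^i_k$ indicate that arc $(i,j)$, respectively node $i$, is in the circuit of depot $k$.

The letter $p$ on its own always denotes the number of circuits. The formulation minimizes $c\cdot x$ subject to

$$x_{ij}=p_{ij}+q_{ij}+r_{ij}\qquad\forall (i,j)\in A\tag{1}$$
$$x(i,V)=x(V,i)=1\qquad\forall i\in V\tag{2}$$
$$y_i=p(i,V)=q(V,i)\qquad\forall i\in V\tag{3}$$
$$y(V)=p\tag{4}$$
$$z^k(i,V)=z^k(V,i)=v^i_k\qquad\forall i,k\in V\tag{5}$$
$$v^k_k=y_k,\qquad v^i_k\le y_k,\qquad \sum_{h\in V}v^i_h=1\qquad\forall i,k\in V\tag{6}$$
$$z^i_{ij}\le p_{ij},\qquad z^j_{ij}\le q_{ij},\qquad\sum_{k\ne i,j}z^k_{ij}\le r_{ij}\qquad\forall (i,j)\in A\tag{7}$$
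$$z^k(V\setminus S,S)\ge v^i_k\qquad\forall S\subset V,\ k\notin S,\ i\in S.\tag{8}$$

In the LP relaxation the variables range over $[0,1]$. Constraints (8) can be separated by minimum cut computations.

We need three consequences of the relaxation. By (1) and (7),
$$\sum_{k\in V}z^k_{ij}\le x_{ij}\qquad\forall (i,j)\in A.\tag{9}$$
By (3), (5) and (6), $z^k(k,V)=p(k,V)$. Together with (7), this gives
$$z^k_{kj}=p_{kj}\qquad\forall (k,j)\in A.\tag{10}$$
Finally, for $i\in S$, constraints (9), (8) and (6) give $d(S)\ge\sum_{k\notin S}v^i_k\ge1-y(S)$. Hence
$$d(S)+y(S)\ge1\qquad\forall\, \emptyset\ne S\subseteq V.\tag{11}$$

## 3 The new formulation

### 3.1 Strengthening the $(\geq p)$ constraints

Each circuit of a solution has exactly one arc that leaves a depot. These $p$ arcs have no common endpoints. They therefore satisfy the blossom inequalities of Edmonds (1965):
$$p(S,S)\le\frac{|S|-1}{2}\qquad\forall S\subseteq V,\ |S|\text{ odd}.\tag{12}$$
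These can be separated in polynomial time (Padberg & Rao 1982). We call PQR-B the formulation obtained by adding (12) to PQRz⁺-v.

Give the undirected edge $\{i,j\}$ the weight $c_{ij}+c_{ji}$, which is the cost of the two-node circuit on it.

**Proposition 1.** *For every point of the LP relaxation of PQR-B, there is a matching with exactly $p$ edges and weight at most $c\cdot x$.*

*Proof.* Put $m_{\{i,j\}}=p_{ij}+p_{ji}$. By (1)–(3), the sum of $m$ at node $i$ is
$$p(i,V)+p(V,i)=q(V,i)+p(V,i)\le1.$$
With (12), Edmonds' theorem shows that $m$ is a convex combination of matchings. By (3) and (4), their average size is $p$.

By (5), each $z^k$ is a circulation, and hence a nonnegative combination of circuits. By (10), the circuits through arc $(k,j)$ have total coefficient $p_{kj}$. Each of them costs at least $c_{kj}+c_{jk}$, and no circuit has two arcs leaving $k$. Thus $\sum_jp_{kj}(c_{kj}+c_{jk})\le c\cdot z^k$. Summing over $k$ and using (9), we find that $m$ has weight at most $c\cdot x$.

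Let $f(t)$ be the least weight of a matching with $t$ edges. The symmetric difference of matchings of sizes $t-1$ and $t+1$ contains an augmenting path. Exchanging the edges along it gives two matchings of size $t$ with the same total weight. So $f$ is convex, and Jensen's inequality gives $f(p)\le c\cdot x$. □

### 3.2 Strengthening the $(\leq p)$ constraints

Let $R\subseteq V$ have more than $p$ nodes, and call $e=|R|-p$ its *excess*. A metric $\ell$ is *admissible for $R$* if
$$\ell(C)\ge|C|-1\quad\text{for every circuit $C$ with all nodes in $R$ and }|C|\le e+1.$$
The *capped circuit inequalities* are
$$\ell\cdot x\ge|R|-p\qquad\forall R\subseteq V\text{ with }|R|>p,\ \forall \ell\text{ admissible for }R.\tag{13}$$

For a given $R$, the admissible metrics form a polyhedron in the nonnegative orthant. Since $x\geq0$, it suffices to impose (13) for its vertices. The family is therefore equivalent to a finite one, and it does not depend on $c$.

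**Proposition 2.** *Every solution satisfies (13).*

*Proof.* Let the $p$ circuits contain $t_1,\dots,t_p$ nodes of $R$. Then $\sum_i(t_i-1)=e$, so $\sum_{i:\,t_i\ge2}(t_i-1)\ge e$.

If $t_i\ge2$, shortcut circuit $i$ to $\min\{t_i,e+1\}$ of its nodes in $R$. Since $\ell$ is an admissible metric, circuit $i$ has $\ell$-length at least $\min\{t_i-1,e\}$. These minima add up to at least $e$. □

Two special cases illustrate the family. Partition $V$ into $p+e$ nonempty sets, and let $R$ contain one node of each.

- Take $\ell=e/(e+1)$ on the arcs between different sets, and $\ell=0$ elsewhere. Then (13) says that at least $e+1$ such arcs are used. For $e=1$ this is a partition inequality of the kind used by Glaab & Pott (2000) and Gollowitzer et al. (2014).
- Order the sets, and take $\ell=e$ on the arcs that go to an earlier set, and $\ell=0$ elsewhere. Then (13) says that at least one such arc is used.

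The cap $|C|\le e+1$ prevents a fractional point from removing the whole excess with a tiny multiple of one long circuit. Truncation at the residual requirement is the idea behind the knapsack-cover inequalities of Carr et al. (2000).

### 3.3 The complete formulation

The formulation PQR-BC consists of (1)–(8), (12) and (13), with binary variables. The added inequalities hold for every choice of depots. Hence PQR-BC is valid, and it can be combined with the symmetry-breaking constraints of Bektaş et al. (2019).

Let $\mathrm{LP}_0$, $\mathrm{LP}_B$ and $\mathrm{LP}_{BC}$ be the LP bounds of PQRz⁺-v, PQR-B and PQR-BC. For a list $I$ of inequalities (13), let $\mathrm{LP}_I$ be the LP bound of PQR-B with $I$ added. It can be computed in time polynomial in the sizes of the instance and of $I$.

**Theorem 1.** *For every $1\le p\le n/2$ and every metric $c$ with integer entries,*
$$\mathrm{LP}_0\le\mathrm{LP}_B\le\mathrm{LP}_{BC}\le\mathrm{OPT}\le30\,\mathrm{LP}_{BC}.$$
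*Moreover, a deterministic algorithm, polynomial in $n$ and the encoding length of $c$, finds a list $I$ of inequalities (13) and a solution of cost at most $30\,\mathrm{LP}_I$.*

The first three inequalities follow from the validity of (12) and (13). The last follows from the algorithmic statement, because $\mathrm{LP}_I\le\mathrm{LP}_{BC}$. The next section proves that statement. We do not claim, and do not need, an exact polynomial-time separation algorithm for the whole family (13).

## 4 Rounding and separation

In Sections 4.1–4.3, $x$ is the arc vector of a rational point of the LP relaxation of PQR-B. We first show that it is enough to find a cheap balanced multiset with at most $p$ components. We then build one by selecting depots and merging their components.

### 4.1 From at most $p$ to exactly $p$ circuits

**Proposition 3.** *The following can be done in polynomial time.*

*(a) Given a cover $\mathcal C$ with at most $p$ circuits, find a solution of cost at most $c(\mathcal C)+c\cdot x$.*

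*(b) Given a balanced multiset $F$ with at most $p$ components, find a solution of cost at most $c(F)+2\,c\cdot x$.*

*Proof.* (a) Compute a least-weight matching with $p$ edges. By Proposition 1 its weight is at most $c\cdot x$. For $t=0,\dots,p$, let $U_t$ be the set of endpoints of its first $t$ edges. Build a balanced multiset $F_t$ from the following circuits:

- the two-node circuits on these $t$ edges;
- the circuits of $\mathcal C$ that avoid $U_t$;
- for each other circuit of $\mathcal C$, its shortcut to the nodes outside $U_t$ together with one of its nodes in $U_t$. This is omitted if only one node remains.

Then $F_t$ has no isolated node and costs at most $c(\mathcal C)+c\cdot x$. Each circuit of the third kind meets exactly one circuit of the first kind and no other circuit. So $F_t$ has
$$n_t=t+|\{C\in\mathcal C: C\text{ avoids }U_t\}|$$
components. We have $n_0\le p$, $n_p\ge p$ and $n_{t+1}\le n_t+1$. Hence $n_t=p$ for some $t$, and shortcutting this $F_t$ gives the solution.

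(b) By (2) and the integrality of the assignment polytope, a cheapest cover costs at most $c\cdot x$. Add its arcs to $F$. The result is balanced, has no isolated node, and has at most $p$ components. Shortcut it to a cover and apply (a). □

### 4.2 Selecting the depots

We use the following result on routing from given depots.

**Proposition 4** (Christalla & Traub 2026, Theorem 3.2). *Let $c$ be a metric and $\emptyset\ne R\subseteq V$. Let $f$ be a nonnegative circulation with $f(V\setminus S,S)\ge1$ for every nonempty $S\subseteq V\setminus R$. A deterministic polynomial-time algorithm finds a balanced multiset $F$ with $c(F)\le15\,c\cdot f$ in which every component contains a node of $R$.*

This is the form in which the theorem is restated as Lemma 15 of arXiv:2612.20885.

We choose $R$ from the cuts of $x$, by the greedy deletion rule known from source location (see Arata et al. 2002). This choice puts each selected depot behind a small cut.

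**Proposition 5.** *Let $0<\varepsilon<1$ be rational. In polynomial time one can find a nonempty $R\subseteq V$, sets $S_h$ for $h\in R$, and a balanced multiset $F$ such that*

*(i) $S_h\cap R=\{h\}$ and $d(S_h)<\varepsilon$ for every $h\in R$;*

*(ii) every component of $F$ contains a node of $R$, and $c(F)\le(15/\varepsilon)\,c\cdot x$.*

*Proof.* Call $R$ *sufficient* if $d(S)\ge\varepsilon$ for every nonempty $S\subseteq V\setminus R$. The set $V$ is sufficient, and so is every superset of a sufficient set. The empty set is not, because $d(V)=0$. For nonempty $R$, minimum cut computations from the contracted set $R$ either confirm sufficiency or return a violating set.

Starting from $V$, delete nodes one at a time to reach an inclusion-minimal sufficient set $R$. For $h\in R$, let $S_h$ be a violating set for $R\setminus\{h\}$. It contains $h$, since $R$ is sufficient. This proves (i). For (ii), apply Proposition 4 to $f=x/\varepsilon$, which is a circulation by (2). □

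### 4.3 Reducing the number of depots

The set $R$ may have more than $p$ nodes. In that case we repeatedly add a circuit of least mean cost on the current depots and keep only one of its nodes as a depot. Keeping one representative is the device of Frieze et al. (1982), and the least-mean rule is a known variant of it (see Williamson & Shmoys 2011, Exercise 1.3).

The usual analysis of this rule gives a harmonic sum, and so a logarithmic ratio. Here the sum stays bounded. The reason is that discarding a depot $h$ lowers the requirement in (13) by only $d(S_h)<\varepsilon$, instead of by one.

**Proposition 6.** *Let $\tau>0$ be rational with $c\cdot x\le\tau$. In polynomial time one can find either a solution of cost at most $29.8\,\tau$ or an inequality (13) violated by $x$. The encoding length of this inequality is bounded by a polynomial in $n$ and the encoding length of $c$.*

*Proof.* Apply Proposition 5 with $\varepsilon=4/5$. If $|R|\le p$, Proposition 3(b) gives a solution of cost at most $(18.75+2)\tau$.

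Suppose now that $e=|R|-p\ge1$. We maintain a set $D\subseteq R$, initially empty, such that every component of $F$ contains a node of $R\setminus D$. While $a=|D|<e$, perform the following steps.

1. Among the circuits on $R\setminus D$ with at most $e+1$ nodes, find one, $C$, that minimizes $\gamma=c(C)/|C|$.
2. If $\gamma>\tau/(e-\varepsilon a)$, stop.
3. Otherwise add the arcs of $C$ to $F$, and put all nodes of $C$ but one into $D$.

Step 1 is well defined because $|R\setminus D|\ge p+1\ge2$. To carry it out, use dynamic programming to find a cheapest closed walk on $R\setminus D$ with exactly $t$ arcs, for each $2\le t\le e+1$. A walk of least mean cost among these splits into circuits, and one of them has no larger mean cost. Step 3 preserves the invariant and enlarges $D$, so there are at most $e$ iterations.

*Case 1: the procedure stops in step 2.* Then $\gamma>0$, and
$$\ell=\frac{c}{\gamma}+\sum_{h\in D}\chi^{S_h}$$
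is a metric. We check that it is admissible for $R$. Let $C'$ be a circuit on $R$ with at most $e+1$ nodes, of which $b$ lie outside $D$.

If $h\in D$ is on $C'$, its predecessor on $C'$ is in $R\setminus\{h\}$ and hence outside $S_h$. So the second term of $\ell$ contributes at least $|C'|-b$ to $\ell(C')$. This is enough when $b\le1$.

When $b\ge2$, shortcutting $C'$ to its nodes outside $D$ gives a circuit considered in step 1. Thus $c(C')\ge\gamma b$, and $\ell(C')\ge|C'|$.

So $\ell$ is admissible. On the other hand,
$$\ell\cdot x=\frac{c\cdot x}{\gamma}+\sum_{h\in D}d(S_h)\le\frac{\tau}{\gamma}+\varepsilon a<e.$$
Hence $x$ violates (13) for $R$ and $\ell$. The coefficients are $c_{ij}|C|/c(C)$ plus integers between $0$ and $n$, which gives the bound on the encoding length.

*Case 2: the procedure reaches $|D|\ge e$.* Then $F$ has at most $|R\setminus D|\le p$ components.

Consider an iteration other than the last, and suppose it increases $|D|$ from $a$ to $a+g<e$. Its circuit has $g+1\le2g$ nodes, so it costs at most
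$$\frac{2g\tau}{e-\varepsilon a}\le2\tau\int_a^{a+g}\frac{dt}{e-\varepsilon t}.$$
These iterations together cost at most
$$2\tau\int_0^e\frac{dt}{e-\varepsilon t}=\frac{2\tau}{\varepsilon}\ln\frac1{1-\varepsilon}.$$
In the last iteration, $a\le e-1$ and $|C|\le e+1$. Since $\varepsilon\ge1/2$, its circuit costs at most
$$\frac{(e+1)\tau}{(1-\varepsilon)e+\varepsilon}\le\frac{\tau}{1-\varepsilon}.$$
Proposition 3(b) now gives a solution of cost at most
$$\left(\frac{15}{\varepsilon}+\frac2\varepsilon\ln\frac1{1-\varepsilon}+\frac1{1-\varepsilon}+2\right)\tau=(25.75+2.5\ln5)\,\tau<29.8\,\tau.\tag{14}$$
□

### 4.4 The cutting-plane algorithm

We now combine Proposition 6 with the ellipsoid method, in the round-or-cut manner of Carr et al. (2000). The ellipsoid method decides in polynomial time whether a rational polytope is empty, given a separation oracle and a bound on the encoding length of its inequalities (Grötschel et al. 1988, Chapter 6).

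*Proof of Theorem 1.* For a rational $\tau>0$, run the ellipsoid method with the following oracle. If the query point violates $c\cdot x\le\tau$ or a constraint of the LP relaxation of PQR-B, return that constraint. Otherwise apply Proposition 6. If it gives an inequality, return it and record it in a list $I_\tau$. If it gives a solution, end the run and call the run *successful*.

Each run takes polynomial time. In an unsuccessful run no query point is accepted. Every answer is then a correct separation answer for the polytope defined by the relaxation of PQR-B, the list $I_\tau$ and $c\cdot x\le\tau$. That polytope is therefore empty, which means $\mathrm{LP}_{I_\tau}>\tau$. In particular, every run with $\tau\ge\mathrm{OPT}$ is successful.

Try the values $\tau_t=\frac1{30}\left(\frac{201}{200}\right)^t$ for $t=0,1,\dots$ until the first success. Since $\mathrm{OPT}\le n\max_{(i,j)\in A} c_{ij}$, the number of runs is polynomial.

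If the first success is at $t=0$, the solution has integer cost below $1$. Its cost is then $0$, and we take $I=\emptyset$. Otherwise take $I=I_{\tau_{t-1}}$. The solution found costs at most
$$29.8\,\tau_t=29.949\,\tau_{t-1}<30\,\mathrm{LP}_I.\qquad\square$$

## 5 Comparisons with other formulations

This section shows that neither family of inequalities can be omitted from Theorem 1.

Bektaş et al. (2019) also use the inequalities
$$y(S)+r(S,S)\le|S|-1\qquad\forall S\subset V,\ |S|>p,\tag{15}$$
which PQRz⁺-v does not imply. Our examples satisfy these too.

The examples come from the set partitioning relaxation. Its points are coefficients $\mu_C\ge0$ on the circuits, with $\sum_{C\ni i}\mu_C=1$ for each node $i$ and $\sum_C\mu_C=p$. Encode each circuit in the variables of Section 2, with its smallest node as depot, and add these vectors with coefficients $\mu_C$.

The result satisfies (1)–(8). Indeed, the homogeneous constraints hold for each circuit separately, and (2), (4) and the last equation in (6) follow from the conditions on $\mu$. The result also satisfies the symmetry-breaking constraints that make the smallest node of each circuit its depot.

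### 5.1 The PQRz⁺-v formulation

**Proposition 7.** *For every $p\ge3$ there is a symmetric metric on $n=2p$ nodes with $\mathrm{LP}_0=0$ and $\mathrm{OPT}\ge2$. This remains true when (15) is added, and it also holds for the set partitioning relaxation.*

*Proof.* Split $V$ into two triples and $p-3$ pairs. Arcs inside a group cost $0$, and all other arcs cost $1$. A solution consists of $p$ two-node circuits, and one of them must leave a triple. So $\mathrm{OPT}\ge2$.

Give coefficient $1$ to the circuit on each pair, and coefficient $1/2$ to each of the six two-node circuits inside the triples. This is a point of the set partitioning relaxation with cost $0$. It has $r=0$ and $y(S)\le p$ for all $S$, so (15) holds. □

By the dominance result of Bektaş et al. (2019), the PQR and x-v bounds are also zero on these instances. The point satisfies (13) as well. To see this, it is enough to use two features of the point: all its circuits have two nodes, and Proposition 2 can be replaced by a direct count. For $R$ of excess $e$,
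$$e=\sum_C\mu_C\,(|C\cap R|-1)\le\sum_{C\subseteq R}\mu_C\le\sum_C\mu_C\,\ell(C)=\ell\cdot x$$
for every admissible $\ell$. So (13) cannot replace (12).

### 5.2 The PQR-B formulation

The relaxation of PQR-B can be solved exactly in polynomial time. It already has a small gap in two important cases.

**Proposition 8.** *Let $c$ be a metric.*

*(a) If some cheapest cover has at most $p$ circuits, then $\mathrm{OPT}\le2\,\mathrm{LP}_B$.*

*(b) If $c$ is symmetric, then $\mathrm{OPT}\le3\,\mathrm{LP}_B$.*

*(c) In all cases, $\mathrm{OPT}\le(15p+17)\,\mathrm{LP}_B$.*

*Proof.* Take an optimal point of the relaxation. A cheapest cover costs at most $c\cdot x$, so (a) follows from Proposition 3(a).

(b) Add a root with an arc of value $y_i$ to each node $i$. By (11) and the arborescence theorem of Edmonds (1967), $(x,y)$ dominates a convex combination of spanning arborescences. Deleting the root gives spanning forests with average cost at most $c\cdot x$ and, by (4), at most $p$ components on average.

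The least cost of a spanning forest with $t$ components is the sum of the $n-t$ cheapest edges of a minimum spanning tree. This is convex and nonincreasing in $t$. So some forest with $p$ components costs at most $c\cdot x$.

By (a), we may assume that a cheapest cover has more than $p$ circuits. Add the forest edges to it one at a time, each as a two-node circuit. Each addition lowers the number of components by at most one, and the final number is at most $p$. Stop when it equals $p$, and shortcut. The cost is at most $3\,c\cdot x$.

(c) Apply Proposition 5 with $\varepsilon=1/(p+1)$, and take each $S_h$ inclusion-minimal subject to (i). Since $x$ is a circulation, $d$ is half of an undirected cut function. Hence
$$d(S_h\setminus S_{h'})+d(S_{h'}\setminus S_h)\le d(S_h)+d(S_{h'})<2\varepsilon\qquad\text{for }h\ne h'.$$
If $S_h$ and $S_{h'}$ intersected, one of the two differences would contradict minimality. So the sets $S_h$ are disjoint.

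By (11), each has $y(S_h)>p/(p+1)$. Then (4) gives $|R|\le p$. Proposition 3(b) yields a solution of cost at most $(15(p+1)+2)\,c\cdot x$. □

Merging the cycles of a cheapest cover along doubled forest edges, as in (b), is a standard step; compare Pereira & Soares (2022). The next result shows that (c) has the right order.

**Proposition 9.** *For every $p\ge1$ there is a metric on $n=2p+4$ nodes with $\mathrm{OPT}\ge1$ and $\mathrm{LP}_B\le2/(p+1)$. This remains true after adding (15) and the partition inequalities, which require a total of at least $2$ on the arcs between the parts of any partition of $V$ into $p+1$ nonempty sets.*

*Proof.* Let $V_t=\{2t-1,2t\}$ for $t=1,\dots,p+2$. An arc costs $1$ if it goes to a pair of smaller index, and $0$ otherwise. This is a metric. In any solution some circuit meets two pairs, so $\mathrm{OPT}\ge1$.

Let $\lambda=2/(p+1)$. Give coefficient $\lambda$ to the circuit $H=(1,2,\dots,n,1)$, and coefficient $1-\lambda$ to the circuit on each pair. The coefficients sum to $\lambda+(1-\lambda)(p+2)=p$, and the cost is $\lambda$. The point is a convex combination of two covers, each of which satisfies (12).

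For (15), first suppose that $S$ contains an even node. Both covers then satisfy the inequality, since $|S|\ge2$. If $S$ contains only odd nodes, then $r(S,S)=0$ and $y(S)\le p\le|S|-1$.

Finally, take a partition into $p+1$ sets. The circuit $H$ has at least $p+1$ arcs between the parts. If no pair is split, these contribute at least $\lambda(p+1)=2$. If some pair is split, each of the two covers has at least two such arcs. □

### 5.3 Compact formulations

PQR-BC has exponentially many constraints. This cannot be avoided by a formulation that is independent of the costs, as a direct consequence of Theorem 3.1 of Braun & Pokutta (2015).

That theorem concerns a fixed $0<\eta<1$ and an even $n$. Suppose a linear system has a feasible point for each perfect matching $M$ on $n$ nodes. Suppose also that, for each odd set $U$, some affine function equals the number of edges of $M$ inside $U$ at each of these points, and is at most $(|U|-1+\eta)/2$ on the whole feasible set. Then the system has $2^{\Omega(n)}$ inequalities.

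**Proposition 10.** *Fix $K>1$ and let $n=2p$. Consider a linear system, independent of $c$ and possibly with additional variables, whose projection onto $x$ contains every solution. If OPT is at most $K$ times its LP bound for every symmetric metric, then the system has $2^{\Omega(n)}$ inequalities.*

*Proof.* The solutions correspond to the perfect matchings. For odd $U$, the symmetric metric $c^U=\chi^U+\chi^{V\setminus U}$ has $\mathrm{OPT}\ge2$. So $c^U\cdot x\ge2/K$ on the feasible set.

The affine function $|U|/2-c^U\cdot x/4$ counts the matching edges inside $U$. On the feasible set it is at most $(|U|-1/K)/2$. Apply the theorem with $\eta=1-1/K$. □

## 6 Conclusions

We have strengthened the PQRz⁺-v formulation by one family of $(\geq p)$ constraints and one family of $(\leq p)$ constraints. For nonnegative costs satisfying the triangle inequality, with two-node circuits allowed, the worst-case integrality gap falls from infinity to at most 30, uniformly in $p$. The same ratio is attained by a polynomial-time algorithm.

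The constant is probably not best possible, and for $p=1$ it is weaker than the known ATSP bounds. Any improvement of Proposition 4 carries over. If its factor 15 is replaced by $\beta\ge4$, then choosing $\varepsilon$ close to $1-\beta^{-1/2}$ in (14) gives a ratio of $\beta+2\sqrt\beta+O(\log\beta)$. We have not tested the inequalities computationally. The complexity of separating the whole family (13), and the variant without two-node circuits, are left open here.
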